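# A conditioned linear integer programming bound for maximum-entropy sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the bound of Lee and Williams for maximum-entropy sampling by applying their integer program to a conditional covariance matrix. The new bound is never weaker than theirs or than the factorization bound. For partitions into blocks of bounded cardinality, it can be calculated to within $\epsilon$ in time polynomial in the input size and $1/\epsilon$. Suppose that $s$ variables are to be chosen, and that the covariance matrix differs from a positive definite block-diagonal matrix by a matrix of rank at most $t$, where $1\le t\le s$. We prove that the bound exceeds the optimal value by at most $4t\ln(2s/t)+3t$. If the difference is positive semidefinite and the blocks have at most $b$ elements, then the coefficient $4t$ can be replaced by $2t/e+\sqrt{(b+1)s}$. Unless P = NP, no polynomial-time bound attains a constant smaller than $2/e$, even for bounded blocks.

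**Key words.** maximum-entropy sampling – experimental design – integer program – Fischer's inequality – low rank – geodesic convexity – hardness of approximation

## Introduction

Maximum-entropy sampling arises in the design of experiments when only some of a collection of jointly Gaussian random variables can be observed. Let their covariance matrix $C$ be positive definite and indexed by $N=\{1,\ldots,n\}$, and let $0<s<n$ be an integer. We write $C[S,T]$ for a submatrix, $C[S]$ for $C[S,S]$, and $\lambda_l(\cdot)$ for the $l$th greatest eigenvalue. Empty determinants equal 1. The problem is to find

$$z:=\max\{\ln\det C[S]:S\subset N,\ |S|=s\}.$$

It is NP-hard, and branch-and-bound algorithms for it depend on good upper bounds (see [14, 9]). The *gap* of a bound is its excess over $z$. By the identity

$$\ln\det C[S]=\ln\det C+\ln\det C^{-1}[N\setminus S],\tag{1}$$

every bound has a complementary version, calculated from $C^{-1}$ and $n-s$ (see [3]).

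Lee and Williams [15] partition $N$, discard the covariances between blocks, and solve the remaining problem as a linear integer program. They prove that the result lies between $z$ and the spectral partition bound. Masks [4] and tridiagonal dynamic programming [1, 10] extend their approach. Their bound is exact for block-diagonal matrices, but a perturbation of low rank can make its gap arbitrarily large. The problem itself is already NP-hard for arrowhead matrices [19], which are rank-two perturbations of diagonal ones.

Other bounds come from convex relaxations. These include the linx bound [2] and its double-scaled version [21], the factorization bound [18, 17, 7], and the augmented factorization bound [16]. Nikolov [18] proved that the factorization bound has gap less than $s$. For general matrices, a gap of order $s$ is unavoidable in polynomial time unless P = NP [8].

In Section 1, we define a bound that is at least as strong as both the Lee–Williams bound and the factorization bound. In Section 2, we show how to calculate it efficiently when the greatest block cardinality $b$ is bounded. Section 3 contains the main result, Proposition 7. If $D$ is positive definite and block diagonal, $\operatorname{rank}(C-D)\le t$, and $1\le t\le s$, then the gap is at most $4t\ln(2s/t)+3t$. If moreover $C-D$ is positive semidefinite, then the gap is at most

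$$\Bigl(\frac{2t}{e}+\sqrt{(b+1)s}\Bigr)\ln\frac{2s}{t}+3t.$$

Neither estimate involves $n$ or the condition number, and $D$ is not needed to calculate the bound. In Section 4, we prove that no polynomial-time bound can lower the constant $2/e$ unless P = NP. In Section 5, we give an example on which the new gap is logarithmic in $s$, while several earlier bounds all have at least linear gaps.

## 1. A conditioned linear integer programming bound

Fix a partition $\mathcal N=(N_1,\ldots,N_p)$ of $N$. Let $b:=\max_i|N_i|$, and write $S_i:=S\cap N_i$. "Block diagonal" refers to this partition. Let

$$\mathcal A:=\{A:0\prec A\preceq C\}.$$

For $A\in\mathcal A$, let $f_k(N_i,A)$ be the greatest value of $\ln\det A[T]$ over the $k$-subsets $T$ of $N_i$, and define

$$\begin{aligned}h_s(\mathcal N,A):=\ln\frac{\det C}{\det A}+\max\ &\sum_{i=1}^p\sum_{k=1}^{|N_i|}f_k(N_i,A)\,x_k(i)\\ \text{subject to }&\sum_kx_k(i)\le1\quad\text{for all }i,\\&\sum_{i,k}k\,x_k(i)=s,\qquad x_k(i)\in\{0,1\}.\end{aligned}$$

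The Lee–Williams bound is $g_s(\mathcal N)=h_s(\mathcal N,C)$. Their dynamic program evaluates $h_s(\mathcal N,A)$ for any $A$ in $2^bn^{O(1)}$ operations. We define the *conditioned bound*

$$h_s(\mathcal N):=\inf_{A\in\mathcal A}h_s(\mathcal N,A).$$

One can regard $A$ as the covariance matrix that remains after an auxiliary Gaussian observation. The term $\ln(\det C/\det A)$ pays for the information that this observation reveals. For every $S\subset N$, let

$$H_S(A):=\ln\frac{\det C}{\det A}+\sum_{i=1}^p\ln\det A[S_i],$$

so that $h_s(\mathcal N,A)=\max_{|S|=s}H_S(A)$.

We also recall the factorization bound, whose change of metric motivates our use of $A$. With $C=FF^\top$ and $F$ square, it is (see [7, 9])

$$\zeta_s:=\inf_{\Theta\succ0}\Bigl\{\max_{|S|=s}\operatorname{tr}(F\Theta F^\top)[S]-s-\sum_{l>n-s}\ln\lambda_l(\Theta)\Bigr\}.$$

**Proposition 1.** $z\le h_s(\mathcal N)\le\min\{g_s(\mathcal N),\zeta_s\}$.

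*Proof.* For $A\in\mathcal A$, we have $C^{-1}\preceq A^{-1}$. Applying (1) to both matrices, and then Fischer's inequality, gives

$$\ln\det C[S]\le\ln\frac{\det C}{\det A}+\ln\det A[S]\le H_S(A).\tag{2}$$

So $z\le h_s(\mathcal N)$. The choice $A=C$ gives $h_s(\mathcal N)\le g_s(\mathcal N)$.

Given $\Theta\succ0$, let $\vartheta:=\lambda_{n-s+1}(\Theta)$. Obtain $Q$ from $\Theta$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda/\vartheta,1\}$. Then $A:=FQF^\top$ is in $\mathcal A$, and

$$\ln\frac{\det C}{\det A}=s\ln\vartheta-\sum_{l>n-s}\ln\lambda_l(\Theta).$$

Also, $\ln A_{jj}\le\vartheta A_{jj}-1-\ln\vartheta\le(F\Theta F^\top)_{jj}-1-\ln\vartheta$. Summing over $j\in S$ and using Hadamard's inequality, we obtain $h_s(\mathcal N)\le\zeta_s$. □

In particular, the gap is always less than $s$, and it is zero when $C$ is block diagonal.

## 2. Calculating the bound

The function $h_s(\mathcal N,\cdot)$ need not be convex. However, like the objective that defines the Brascamp–Lieb constant (see [22]), it is convex along the curves

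$$A_\theta:=A_0^{1/2}\bigl(A_0^{-1/2}A_1A_0^{-1/2}\bigr)^\theta A_0^{1/2},\qquad0\le\theta\le1.$$

Fix an integer $\Lambda\ge\ln(n\lambda_1(C)^n/\det C)$. For rational $C$, we can take $\Lambda$ polynomial in the input size.

**Proposition 2.** *If $A_0,A_1\in\mathcal A$, then $A_\theta\in\mathcal A$, and each $H_S(A_\theta)$ is convex in $\theta$. Every $A\in\mathcal A$ with $h_s(\mathcal N,A)\le g_s(\mathcal N)$ satisfies $A\succeq e^{-\Lambda}C$. Consequently, $h_s(\mathcal N,\cdot)$ has a minimizer $A^*$.*

*Proof.* Write $A_\theta=G\operatorname{Diag}(e^{\theta\xi_1},\ldots,e^{\theta\xi_n})G^\top$. Each $u^\top A_\theta u$ is convex in $\theta$, so $A_\theta\preceq C$. By the Cauchy–Binet formula, each principal minor of $A_\theta$ is a nonnegative combination of exponentials in $\theta$, and hence is log-convex. Since $\ln\det A_\theta$ is affine, $H_S(A_\theta)$ is convex.

Next, given $j\in N$, choose an $s$-set $S$ that omits $j$. Every Cholesky pivot of $A^{-1}[N\setminus S]$ is at least $1/\lambda_1(C)$. Pivoting first on $j$, and using (1) and (2), we get

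$$s\ln\lambda_1(C)\ge g_s(\mathcal N)\ge H_S(A)\ge\ln\det C+\ln(A^{-1})_{jj}-(n-s-1)\ln\lambda_1(C).$$

Thus $\operatorname{tr}A^{-1}\le e^\Lambda/\lambda_1(C)$, which implies $A\succeq e^{-\Lambda}C$. A minimizer exists by compactness. □

**Proposition 3.** *For rational $C$ and rational $0<\epsilon<1$, a rational $A\in\mathcal A$ with $h_s(\mathcal N,A)\le h_s(\mathcal N)+\epsilon$ can be found in time polynomial in the input size, $2^b$ and $1/\epsilon$.*

*Proof.* Write $h:=h_s(\mathcal N,\cdot)$, let $\rho:=\epsilon/(12n\Lambda)$, and start at $A=C$. At the current $A$, let $\bar h$ be the maximum, over $s$-sets $S$, of the first-order Taylor approximations of the $H_S$. This function is convex. Each approximation is still a sum over blocks plus a term independent of $S$, so dynamic programming evaluates $\bar h$. Let

$$\mathcal T:=\{A':(1-\rho)A\preceq A'\preceq(1+\rho)A,\ A'\preceq C\}.$$

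On $\mathcal T$ we have $|\bar h-h|\le2n\rho^2$, because $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$.

The set $\mathcal T$ contains the ball of radius $\rho e^{-\Lambda}\lambda_n(C)/2$ about $(1-\rho/2)A$. So the ellipsoid method [13] finds, in polynomial time, an $A'\in\mathcal T$ that minimizes $\bar h$ to within $n\rho^2$. By moving slightly toward the center of the ball and rounding, we keep all iterates on a fixed grid with polynomially many bits.

Suppose that $h(A)>h(A^*)+\epsilon$. By Proposition 2, $e^{-\Lambda}A\preceq A^*\preceq e^\Lambda A$. Hence the curve from $A$ to $A^*$ is in $\mathcal T$ at $\theta:=\rho/(2\Lambda)$, and

$$h(A')\le h(A_\theta)+5n\rho^2\le h(A)-\theta\epsilon+5n\rho^2=h(A)-n\rho^2.$$

We replace $A$ with $A'$ if the rational number $e^{h(A)-h(A')}$ is at least $1+n\rho^2$. Otherwise we stop, and $A$ is as required. Since $A^*\succeq e^{-\Lambda}C$, we have $h(C)-h(A^*)\le s\Lambda$, so there are polynomially many steps. □

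To estimate the gap, we use the following dual description.

**Proposition 4.** *There is a random $s$-subset $S^*$ of $N$ such that $h_s(\mathcal N)\le\mathbb E\,H_{S^*}(A)$ for every $A\in\mathcal A$.*

*Proof.* Let $\mathcal S$ be the family of $s$-sets with $H_S(A^*)=h_s(\mathcal N)$. Because $\mathcal A$ is convex and $A^*$ is optimal,

$$\max_{S\in\mathcal S}\langle\nabla H_S(A^*),A-A^*\rangle\ge0\quad\text{for all }A\in\mathcal A.$$

The bilinear minimax theorem gives a random $S^*\in\mathcal S$ such that $\Psi:=\mathbb E\,H_{S^*}$ satisfies $\langle\nabla\Psi(A^*),A-A^*\rangle\ge0$ throughout $\mathcal A$. The curve from $A^*$ to any $A\in\mathcal A$ stays in $\mathcal A$, so $\Psi$ has nonnegative initial derivative along it. By convexity along the curve, $\Psi(A)\ge\Psi(A^*)=h_s(\mathcal N)$. □

## 3. Blocks with coupling of low rank

Throughout this section, $D$ is positive definite and block diagonal, and $t$ is an integer with

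$$\operatorname{rank}(C-D)\le t,\qquad1\le t\le s.\tag{3}$$

If $D$ is the block-diagonal part of $C$, then $t$ bounds the rank of what $g_s(\mathcal N)$ discards. The case $C\succeq D$ describes blocks that are independent given $t$ latent Gaussian factors.

We will compare $h_s(\mathcal N)$ with a weighted sum of principal minors of all orders. So we first relate those minors to $z$.

**Proposition 5.** *There is a $\gamma>0$ such that, for all $T\subset N$ and $0<\delta\le1/2$,*

$$\ln\det C[T]\le z+(|T|-s)\ln\gamma+\bigl||T|-s\bigr|\ln(1/\delta)+2\delta s.$$

*Proof.* Let $\gamma:=\max\{\lambda_s(C[U]):s\le|U|\le2s\}$, and let $Z_k$ be the greatest principal minor of $C$ of order $k$.

Let $T$ attain $Z_{s-m}$, where $m\ge1$, and let $U$ attain $\gamma$. By interlacing, the positive semidefinite matrix $C[U]-C[U,T]C[T]^{-1}C[T,U]$ has $m$ eigenvalues that are at least $\gamma$. So some diagonal entry, say the $j$th, is at least $m\gamma/(2s)$. Necessarily $j\notin T$, and this entry equals $\det C[T\cup\{j\}]/\det C[T]$. Therefore

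$$Z_{s-m}\le\frac{2s}{m\gamma}\,Z_{s-m+1}.$$

Now let $T$ attain $Z_{s+m}$. Let $m':=\min\{m,s\}$, and choose $U\subset T$ with $|U|=s+m'$. At least $m'$ eigenvalues of $C[U]$ are at most $\gamma$, so $(C[U]^{-1})_{jj}\ge m'/(2s\gamma)$ for some $j\in U$. The reciprocal of this entry is the variance of variable $j$ given the rest of $U$. It is at least the variance given the rest of $T$, which is $\det C[T]/\det C[T\setminus\{j\}]$. Therefore

$$Z_{s+m}\le\frac{2s\gamma}{\min\{m,s\}}\,Z_{s+m-1}.$$

The result follows by iterating these inequalities, because

$$\prod_{l=1}^m\frac{2\delta s}{\min\{l,s\}}\le\frac{(2\delta s)^{m'}}{m'!}\le e^{2\delta s}.\qquad\square$$

Call a random set $S\subset N$ *admissible* if each $S_i$ has the same distribution as $S_i^*$. Proposition 4 gives

$$h_s(\mathcal N)\le\mathbb E\,H_S(A)\quad\text{for all admissible }S\text{ and all }A\in\mathcal A.\tag{4}$$

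Let $x_j:=\Pr(j\in S^*)$, so that $\sum_jx_j=s$. For parameters $\nu>0$ and $R\ge1$, put

$$y_j:=\frac{x_j/R+\mathbf 1_S(j)}{\nu},\qquad Y:=\operatorname{Diag}(y),\qquad y(T):=\prod_{j\in T}y_j,$$

and define

$$\Phi(S):=\ln\bigl(\nu^{|S|}\det(I+YC)\bigr)=\ln\Bigl(\nu^{|S|}\sum_{T\subset N}y(T)\det C[T]\Bigr).$$

The second half of the next proof adapts the Poisson-clock argument of Calinescu, Chekuri, Pál and Vondrák [6]. The idea of confining the $1/e$ loss to the nonadditive part of an objective is due to Sviridenko, Vondrák and Ward [23].

**Proposition 6.** *For every admissible $S$, every $\nu>0$ and every $R\ge1$,*

$$h_s(\mathcal N)\le\mathbb E\,\Phi(S)+t(1+\ln R).$$

*If $C\succeq D$ and $S_1,\ldots,S_p$ are independent, then the last term can be divided by $e$.*

*Proof.* Let

$$W:=\frac{\operatorname{Diag}(x)}{R\nu},\quad C_1:=(C^{-1}+W)^{-1},\quad D_1:=(D^{-1}+W)^{-1},\quad D':=D_1+\nu I.$$

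The matrices $D_1$ and $D'$ are block diagonal. Since $C^{-1}+Y=C_1^{-1}+\operatorname{Diag}(\mathbf 1_S)/\nu$, we have

$$\Phi(S)=\ln\frac{\det C}{\det C_1}+\ln\det(C_1+\nu I)[S].\tag{5}$$

If $0\preceq P\preceq C_1$ or $0\preceq P\preceq D_1$, then $W^{1/2}PW^{1/2}\preceq I$, and so

$$\mathbb E\operatorname{tr}P[S]=R\nu\operatorname{tr}(WP)\le R\nu\operatorname{rank}P.\tag{6}$$

We also use two inequalities for $X\succ0$ and $P\succeq0$, both obtained by diagonalizing $X^{-1/2}PX^{-1/2}$:

$$\ln\det(X+P)\le\ln\det(X+P/R)+(\operatorname{rank}P)\ln R,\tag{7}$$

$$\ln\det(X+P)\le\ln\det X+\operatorname{tr}(X^{-1}P).\tag{8}$$

For the first assertion, write $C^{-1}-D^{-1}=\Gamma_+-\Gamma_-$, where $\Gamma_\pm\succeq0$ have ranks summing to at most $t$. Let

$$L:=(D_1^{-1}+\Gamma_+)^{-1}=(C_1^{-1}+\Gamma_-)^{-1},\qquad P:=C_1-L,\qquad Q:=D_1-L.$$

Then $P,Q\succeq0$, and their ranks also sum to at most $t$. Take $A:=L+P/R$, which is in $\mathcal A$. By (7),

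$$\ln(\det C_1/\det A)\le(\operatorname{rank}P)\ln R.$$

Since $A\preceq D'+P/R$ and $D'\succeq\nu I$, applying (8) in each block gives

$$\sum_i\ln\det A[S_i]\le\ln\det D'[S]+\frac{\operatorname{tr}P[S]}{R\nu}.$$

Since $D'\preceq C_1+\nu I+Q$, (7) and (8) give

$$\ln\det D'[S]\le\ln\det(C_1+\nu I)[S]+\frac{\operatorname{tr}Q[S]}{R\nu}+(\operatorname{rank}Q)\ln R.$$

Adding these three inequalities and using (4)–(6) proves the first assertion.

Now suppose that $C\succeq D$ and that the $S_i$ are independent. Then $C_1=D_1+VV^\top$ for an $n\times t$ matrix $V$. Let $V_i$ consist of the rows of $V$ indexed by $S_i$. The positive semidefinite matrices $M_i:=V_i^\top D'[S_i]^{-1}V_i$ are independent. Let

$$\omega:=h_s(\mathcal N)-\ln\frac{\det C}{\det C_1}-\mathbb E\ln\det D'[S].$$

By (5),

$$\mathbb E\,\Phi(S)=h_s(\mathcal N)-\omega+\mathbb E\ln\det\Bigl(I+\sum_iM_i\Bigr).\tag{9}$$

For any fixed $B\succeq I$ of order $t$, the matrix $A:=D_1+VB^{-1}V^\top$ is in $\mathcal A$. With $K:=V^\top D_1^{-1}V$, we have

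$$\frac{\det C_1}{\det A}=\det B\,\frac{\det(I+K)}{\det(B+K)}\le\det B.$$

Also, $\det A[S_i]\le\det D'[S_i]\det(I+B^{-1}M_i)$. Hence (4) yields

$$\omega\le\ln\det B+\sum_i\mathbb E\ln\det(I+B^{-1}M_i)\quad\text{for all }B\succeq I.\tag{10}$$

By (6), $\sum_i\mathbb E\operatorname{tr}M_i\le Rt$. Taking $B=RI$ in (10), we get $\omega\le t(1+\ln R)$.

Give the blocks independent Poisson clocks of rate 1. Start with $B(0):=I$, and add a fresh independent copy of $M_i$ whenever clock $i$ rings. Let $\varphi(\theta):=\mathbb E\ln\det B(\theta)$. In state $B$, the expected rate of increase of the log-determinant is the sum in (10). Therefore $\varphi'\ge\omega-\varphi$, and so $\varphi(1)\ge(1-1/e)\omega$.

For fixed $B\succ0$, the expected log-determinant of $B$ plus $l$ independent copies of $M_i$ is concave in $l$, because $\ln\det(I+B^{-1}M_i)$ does not increase as $B$ increases. By Jensen's inequality, replacing a Poisson number of copies, of mean 1, with exactly one copy cannot decrease the expectation. Doing this for each block in turn gives

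$$\mathbb E\ln\det\Bigl(I+\sum_iM_i\Bigr)\ge\varphi(1)\ge(1-1/e)\omega.$$

By (9), $h_s(\mathcal N)-\mathbb E\,\Phi(S)\le\omega/e\le t(1+\ln R)/e$. □

We can now prove the main result.

**Proposition 7.** *Let $D$ be positive definite and block diagonal, and let $t$ satisfy (3). Then*

$$h_s(\mathcal N)-z\le4t\ln\frac{2s}{t}+3t.\tag{11}$$

*If $C\succeq D$, then also*

$$h_s(\mathcal N)-z\le\Bigl(\frac{2t}{e}+\sqrt{(b+1)s}\Bigr)\ln\frac{2s}{t}+3t.\tag{12}$$

*Proof.* Let $\delta:=t/(2s)$. For (11), take $S:=S^*$, $R:=\delta^{-4}$ and $\nu:=\delta^2\gamma$. Since $|S|=s$, Proposition 5 gives

$$\det C[T]\le e^{z+2\delta s}(\gamma/\delta)^{|T\setminus S|}(\delta\gamma)^{-|S\setminus T|}.$$

Multiplying by $\nu^sy(T)$ and summing over $T$, we obtain

$$e^{\Phi(S)}\le e^{z+2\delta s}\prod_{j\in S}(1+\delta+\delta^4x_j)\prod_{j\notin S}(1+\delta x_j)\le e^{z+4\delta s}.$$

As $4\delta s=2t$, Proposition 6 gives (11).

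For (12), take an admissible $S$ with independent parts, and let $R:=\delta^{-2}$. If $x$ has only $s$ nonzero entries, then $S$ is a fixed $s$-set, and

$$\lim_{\nu\to0}\Phi(S)=\ln\det C[S]+s\ln(1+\delta^2)\le z+t.$$

In that case (12) follows from Proposition 6. So assume that $x$ has more than $s$ nonzero entries.

Given $S$, draw $T\subset N$ with probability $\Pr(T\mid S)$ proportional to $y(T)\det C[T]$. The conditional generating function of $|T|$ is $\det(I+\xi YC)/\det(I+YC)$. Thus, given $S$, the cardinality $|T|$ is distributed as a sum of independent Bernoulli variables, with mean

$$\sigma(S):=\sum_l\frac{\lambda_l}{1+\lambda_l},\qquad\lambda_l:=\lambda_l(C^{1/2}YC^{1/2}).$$

As $\nu$ runs from 0 to $\infty$, this mean decreases continuously from the number of nonzero entries of $x$ to 0. Choose $\nu$ so that $\mathbb E|T|=s$.

Removing $S_i$ from $S$ subtracts a positive semidefinite matrix of rank $|S_i|$ from $C^{1/2}YC^{1/2}$. By interlacing, $0\le\sigma(S)-\sigma(S\setminus N_i)\le|S_i|$. The Efron–Stein inequality [5, Theorem 3.1] now gives

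$$\operatorname{Var}\sigma(S)\le\sum_i\mathbb E\bigl(\sigma(S)-\sigma(S\setminus N_i)\bigr)^2\le bs.$$

Since $\operatorname{Var}(|T|\mid S)\le\sigma(S)$, we have $\operatorname{Var}|T|\le(b+1)s$. When we take expectations in Proposition 5, the term involving $\gamma$ vanishes, and

$$\mathbb E\ln\det C[T]\le z+\sqrt{(b+1)s}\,\ln(1/\delta)+2\delta s.\tag{13}$$

Finally, let $\pi_S(T):=\delta^{|S|-|T|}\nu^{|T|}y(T)$. Then

$$\sum_T\pi_S(T)=\prod_{j\in S}(1+\delta+\delta^2x_j)\prod_{j\notin S}(1+\delta x_j)\le e^{\delta(|S|+s)}.$$

Whenever $\Pr(T\mid S)>0$, we have the identity

$$\Phi(S)=\ln\det C[T]+(|S|-|T|)\ln\frac\nu\delta+\ln\frac{\pi_S(T)}{\Pr(T\mid S)}.$$

The middle term has mean zero. By Jensen's inequality, the last term has mean at most $2\delta s$. Together with (13), this gives

$$\mathbb E\,\Phi(S)\le z+\sqrt{(b+1)s}\,\ln(1/\delta)+2t,$$

and (12) follows from the second assertion of Proposition 6. □

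If instead $C\preceq D$, then $C^{-1}\succeq D^{-1}$. In that case, for $t\le n-s$, the complementary bound satisfies (12) with $n-s$ in place of $s$.

## 4. A limit on all polynomial-time bounds

We use a form of Feige's hardness theorem for covering [11] (see also [12]). We recall the construction because we need the set size to be constant.

**Proposition 8** (Feige). *For every $\epsilon>0$ there are constants $k$ and $K_0$ such that, given $p$ subsets of size $k$ of a $t$-element ground set, with $t/k\le p\le K_0t$, it is NP-hard to distinguish these cases:*

*(Y) Some of the subsets partition the ground set.*

*(N) For $0\le\theta\le2$, any $\theta t/k$ of the subsets leave at least $(e^{-\theta}-\epsilon)t$ elements uncovered.*

*Proof.* A label-cover instance is a biregular bipartite graph with, for each edge $uv$, a map $\pi_{uv}$ from left labels to right labels. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\eta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can. The degrees and label sets depend only on $\eta$ (see [20, 11]).

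The ground elements are the tuples $(v,u_1,\ldots,u_r,\chi)$, where $u_1,\ldots,u_r$ are neighbors of the right vertex $v$, possibly repeated, and $\chi$ maps right labels to $\{1,\ldots,r\}$. For each left vertex $u$ and label $\alpha$, take the set of tuples with $v$ adjacent to $u$ and $u_{\chi(\pi_{uv}(\alpha))}=u$. These sets have a common constant size $k$, and there are $t/k$ left vertices. A labeling that satisfies all edges gives (Y).

In the other case, a choice of $\theta t/k$ sets gives lists $L_u$ of labels, of average length $\theta\le2$. Take a random tuple. For any $M$, the probability that some $L_{u_c}$ has more than $M$ labels is at most $2r/M$.

For $c\ne c'$, the probability that $L_{u_c}$ and $L_{u_{c'}}$ both have at most $M$ labels and have intersecting projections to $v$ is at most $M^2\eta$. Otherwise, we could label each $u$ randomly from its list, and each $v$ by projecting a random label from a random neighbor's list, and so satisfy more than a fraction $\eta$ of the edges.

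When the $r$ projected lists are disjoint, a random $\chi$ leaves the tuple uncovered with probability at least $(1-1/r)^{\sum_c|L_{u_c}|}$. By Jensen's inequality, the uncovered fraction is at least $(1-1/r)^{r\theta}-2r/M-r^2M^2\eta$. Choosing $r$, then $M$, then $\eta$ gives (N). □

**Proposition 9.** *For every $0<\epsilon<2/e$ there is a constant $K$ such that the following holds for each sufficiently large power $q$ of 4. Consider rational instances with $b\le2q$ and $q/K\le s/t\le Kq$, in which $D$ is positive definite and block diagonal and $C-D$ is positive semidefinite of rank at most $t$. Unless P = NP, no polynomial-time upper bound has gap at most*

$$(2/e-\epsilon)\,t\ln(s/t)$$

*on all these instances, even if $D$ and $t$ are given.*

*Proof.* Take an instance of Proposition 8 with parameter $\epsilon/8$. Constants in $O(\cdot)$ depend only on $\epsilon$. Let $m:=q-k$ and $d:=\lceil(1-2/e)\log_4q\rceil$.

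Let $H$ be the orthogonal Sylvester–Hadamard matrix of order $q$, whose entries $\pm q^{-1/2}$ are rational. Call its first $m$ rows *private* and its last $k$ rows *shared*. Obtain $G$ from $H$ by multiplying $dk$ private rows by 2 and every shared row by $2^{-d}$. Then $|\det G|=1$. Obtain $G^+$ by appending to $G$ the $m$ unit columns belonging to the private rows.

We claim that every minor of $G^+$ that uses all private rows and exactly $a$ shared rows has square $O(q^{-c(a)})$, where

$$c(a):=\min\{(2-2/e)a,\ (2/e)(k-a)\}.$$

After expansion along the unit columns, such a minor is, up to sign, a minor of $G$ that uses $a$ shared rows. Its order $l$ satisfies $l\ge a$ and $l':=q-l\ge k-a$. By Hadamard's inequality, the corresponding minor of $H$ has square at most $(l/q)^l$. Its square is also at most $(l'/q)^{l'}$, because complementary minors of an orthogonal matrix agree up to sign. Both expressions are log-convex, so on an interval they are greatest at an endpoint (we take $0^0=1$).

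If $l\le q/8$, then the squared minor of $G$ is at most

$$4^{-da}(4l/q)^l=O(4^{-da}q^{-a})=O(q^{-(2-2/e)a}).$$

Otherwise $l'\le7q/8$, and it is at most

$$4^{d(k-a)}(l'/q)^{l'}=O(4^{d(k-a)}q^{-(k-a)})=O(q^{-(2/e)(k-a)}).$$

This proves the claim.

Build a matrix $F$ with $s:=pm+t$ rows. There is one row for each ground element, and there are $m$ private rows for each subset. The column block $N_i$ is a copy of $G^+$, placed in the private rows of subset $i$ and the rows of its $k$ elements, with zeros elsewhere. Let

$$C:=F^\top F+\xi I,\qquad\xi:=5^{-s}q^{-t}.$$

Define $D$ in the same way from the private rows alone. Then $C$, $D$, $b$ and $s/t$ are as required. Let $F_S$ consist of the columns of $F$ indexed by $S$. Every column has squared norm at most 4, so for $|S|=s$,

$$(\det F_S)^2\le\det C[S]\le(\det F_S)^2+5^s\xi=(\det F_S)^2+q^{-t}.\tag{14}$$

In case (Y), choose the columns of $G$ for the subsets in the partition, and the unit columns for the others. Then $|\det F_S|=1$, so $z\ge0$.

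In case (N), apply Laplace's expansion to $\det F_S$ along the column groups $S_1,\ldots,S_p$. A nonzero term gives each block all of its private rows, and assigns each ground element to a subset containing it. There are at most $2^{kp}=e^{O(t)}$ such terms. If subset $i$ receives $a_i$ elements, then by the claim the square of the term is at most $e^{O(t)}q^{-\sum_ic(a_i)}$.

Let $J$ be the set of $i$ with $c(a_i)=(2/e)(k-a_i)$. Write $|J|=\theta t/k$ and $\sum_{i\notin J}a_i=\beta t$. Then

$$\sum_ic(a_i)=t\bigl(2\beta+(2/e)(\theta-1)\bigr).$$

If $\theta>2$, this exceeds $2t/e$. If $\theta\le2$, then (N) gives

$$\beta\ge e^{-\theta}-\epsilon/8\ge(2-\theta)/e-\epsilon/8,$$

so the sum is at least $(2/e-\epsilon/4)t$. By (14),

$$z\le-(2/e-\epsilon/4)\,t\ln q+O(t).$$

Since $\ln(s/t)=\ln q+O(1)$, an upper bound with the stated gap is negative in case (N) once $q$ is large. It is nonnegative in case (Y), so it distinguishes the two cases. □

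For fixed $q$, these instances have bounded blocks, and $\sqrt{(b+1)s}\,\ln(2s/t)=o(t)$ as $t\to\infty$. Propositions 3 and 7 therefore give a polynomial-time bound with gap at most $(2/e)t\ln(s/t)+4t$ on them, for all large $t$. So, unless P = NP, $2/e$ is the optimal leading constant as $q\to\infty$. For indefinite $C-D$, the same instances show that (11) has the optimal order, but we do not determine the best constant.

## 5. Comparison with other bounds

We do not claim that $h_s(\mathcal N)$ is at most the linx bound on every instance. The following example shows that it can be far below linx and several other bounds at once.

*Example 1.* Let $J$ be a symmetric conference matrix of order 6, divided by $\sqrt5$. Thus $J^2=I$, the diagonal of $J$ is zero, and its other entries are $\pm1/\sqrt5$. Let $D$ be the direct sum of $k$ copies of $I+J/2$, let $\mathcal N$ be the corresponding partition, and let $s:=3k=n/2$.

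The eigenvalues of $D$ are $3/2$ and $1/2$, each of multiplicity $s$. Both spectral projectors have positive diagonals, so there are corresponding unit eigenvectors $u$ and $v$ with no zero entries. For $\lambda>1$, let

$$C:=D+\tfrac32(\lambda-1)uu^\top-\tfrac12(1-1/\lambda)vv^\top.$$

By (11), the gap of $h_s(\mathcal N)$ is at most $8\ln s+6$.

Every $s$-set $S$ contains $k$ disjoint pairs, each lying within a block, so Fischer's inequality gives $\det D[S]\le(19/20)^k$. Dropping the last term of $C$ and applying the first inequality of (2) with $A=D$, we get

$$z\le\ln\lambda-k\ln(20/19).$$

The matrix $D-\frac12vv^\top$ is positive semidefinite with kernel spanned by $v$, so its proper principal submatrices are positive definite. Hence, for fixed $k$, every nonempty proper principal minor of $C$ grows at least linearly in $\lambda$. The same holds for $C^{-1}$, with $u$ and $v$ exchanged, and $\det C$ does not depend on $\lambda$. So for every partition with at least two blocks, the Lee–Williams bound and its complementary version are at least $2\ln\lambda-O(1)$. Their gaps tend to infinity with $\lambda$.

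Now consider the factorization and augmented factorization bounds, their complementary versions, and linx with any scalar scale factor. Each maximizes, over $\{x\in[0,1]^n:\sum_jx_j=s\}$, a concave function that equals $\ln\det C[S]$ at the incidence vector of $S$. At $\bar x:=(1/2,\ldots,1/2)$, each of these functions depends on $C$ only through its spectrum.

We may therefore calculate the value at $\bar x$ from a direct sum of $s$ matrices of order 2, each with equal diagonal entries. One has eigenvalues $3\lambda/2$ and $1/(2\lambda)$, and the others have eigenvalues $3/2$ and $1/2$. For this matrix, choosing one index from each summand gives determinant at least $3\lambda/4$, and $\bar x$ is the average of two such choices. By concavity, all of these bounds for $C$ are at least $\ln(3\lambda/4)$. Their gaps are therefore at least $(s/3)\ln(20/19)-\ln(4/3)$.
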